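# Nearly query-optimal heat kernel PageRank on a local cluster via subgraph sampling with boundary correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heat kernel PageRank ranks the nodes near a seed, and local clustering uses this ranking only on a small part of the graph. Lu, Wahlström and Nehorai approximate it on a cluster of volume $\zeta$, with additive error $O(\epsilon)$, from $O(\epsilon^{-3}\log\zeta)$ random walks inside a sampled subgraph. Their analysis assumes a random network model and a low temperature. In this paper, we solve the heat equation on a sampled subgraph and use random walks only to supply its boundary values. The method applies to every undirected simple graph and every temperature $t\ge1$. On a given cluster with volume $\zeta$ and $b$ boundary edges, it attains Euclidean error $\epsilon$ with $\tilde O(\min\{t/\epsilon^2,\ \zeta+z/\epsilon,\ \zeta+t^{1/3}(z/\epsilon)^{2/3}\})$ queries to the graph, where $z=\min\{\zeta,tb\}$. When no cluster is given, it attains relative error $\epsilon$ at all nodes whose probability per degree is at least $1/\zeta$ with $\tilde O(\zeta\min\{t^{1/6}\epsilon^{-2/3},\epsilon^{-1}\})$ queries, or in time $\tilde O(\sqrt t\,\zeta\epsilon^{-2/3})$. Both query bounds are optimal up to logarithmic factors when $\epsilon$ is small and $\zeta$ exceeds a constant (for the second bound, a constant times $\sqrt t$). In the same range, deterministic algorithms for the second task need $\Omega(\zeta/\epsilon)$ queries.

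---

A local clustering algorithm looks for a well-separated group of nodes near a seed while reading little of the graph. The standard approach spreads probability from the seed and ranks the nodes by probability per degree. Spielman and Teng used truncated random walks for this purpose [1], and Andersen, Chung and Lang used personalized PageRank [2]. Chung introduced the heat kernel PageRank $\rho_{t,s}$, the distribution of a walk from the seed $s$ whose length is Poisson with mean $t$ [3].

Chung and Simpson approximated this vector from $O(\epsilon^{-3}\log n)$ walks in a graph with $n$ nodes [4]. Lu, Wahlström and Nehorai removed the dependence on $n$ [5]. Their algorithm receives a sampled subgraph, assumed to contain a cluster $C$ of volume $\zeta$, and discards the walks that leave it. Their main theorem states that, with probability at least $1-\epsilon$,

$$(1-\epsilon)\rho_{t,s}(v)-2\epsilon<\hat\rho(v)<\rho_{t,s}(v)\qquad\text{for all }v\in C.\tag{1}$$

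The running time is $O(K\epsilon^{-3}\log\zeta)$, where $K=\log\epsilon^{-1}/\log\log\epsilon^{-1}$. The analysis uses a random model for the edges between communities and a temperature below $K$. It also requires the conductance of $C$ times its share of the total volume to be less than $2\epsilon/K^2$.

Other methods control the error at $v$ on the scale $\epsilon d_v/\zeta$, which is the scale relevant to the ranking. TEA+ attains relative error $\epsilon$ wherever $\rho_{t,s}(v)\ge d_v/\zeta$, and error $\epsilon d_v/\zeta$ elsewhere, in time $O(t\zeta\epsilon^{-2}\log n)$ [6]. The local bounds for push methods are at least linear in $\zeta/\epsilon$ [7–9]. For personalized PageRank with teleportation $\alpha$, the time has recently been reduced to $\tilde O(\alpha^{-1/2}\zeta/\epsilon)$ [10, 11], and to $(\zeta/\epsilon)^{1+o(1)}$ with idealized linear solves [12]. An algorithm that is this accurate at *every* node cannot beat $\zeta/\epsilon$, since on a star its output has that size. A guarantee such as (1) concerns only the cluster, so this obstruction does not apply to it.

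In this paper, we determine how many queries are needed when accuracy is required only on the cluster. Theorem 1 implies (1) on every graph and at every temperature $t\ge1$, and for a fixed cluster it lowers the exponent of $1/\epsilon$ from $3$ to $2/3$. Theorem 2 needs no cluster as input. It attains relative error $\epsilon$ above the threshold $d_v/\zeta$ with $\tilde O(\zeta t^{1/6}\epsilon^{-2/3})$ queries. Up to logarithms, this is below $\zeta/\epsilon$ whenever $t<\epsilon^{-2}$. Theorem 3 gives matching lower bounds, including the exponents $1/3$ and $1/6$ of the temperature. The running times also match, up to logarithms, when $t$ is polylogarithmic. For general $t$, we obtain almost matching running times only in the idealized model of [12].

The closest earlier work is on bidirectional estimation for a single pair of nodes, both for the heat kernel [13] and for PageRank [14]. The rate $\epsilon^{-2/3}$ is known for a single effective resistance, where it comes from exploring around both endpoints and sampling the remainder [15, 16]. Cui, Wei and Yang proved that rate optimal, and also settled the query complexity of single-pair PageRank at constant relative error [10]. We use the same balance between exploration and sampling. What is new is the simultaneous treatment of a whole cluster, with the correct dependence on its volume, its boundary and the temperature. Supplying boundary values by Monte Carlo is known in numerical analysis as probabilistic domain decomposition [17]. Our variance bound is an instance of Kac's moment formula [18], and our sweep is a variant of those in [2, 19].

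## Preliminaries

Let $G=(V,E)$ be a finite undirected simple graph without isolated nodes. We write $d_v$ for the degree of $v$, $\mathrm{vol}(S)$ for the sum of the degrees in $S$, $\partial(S)$ for the set of edges leaving $S$, and $\chi_v$ for the indicator of $v$. A set with volume $\zeta$ and conductance at most $\phi$ has at most $\phi\zeta$ boundary edges.

A *query* returns the degree of a node or one entry of its adjacency list. Running times count queries, arithmetic operations and draws of uniform or exponential variables. Throughout, $t\ge1$, $\zeta\ge2$ and $0<\epsilon\le1/2$ are known to the algorithm. The notation $\tilde O$ hides powers of logarithms of the parameters, which in the theorems means powers of $\log(t\zeta/\epsilon)$. It never hides a dependence on $|V|$.

Let $A$ be the adjacency matrix and $D$ the degree matrix, and put $P=D^{-1}A$ and $\mathcal L=I-P$. The operator $\mathcal L$ is self-adjoint for the inner product $\langle f,f'\rangle=\sum_v d_vf(v)f'(v)$, whose norm we denote by $\|\cdot\|$. Its spectrum lies in $[0,2]$, and

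$$\mathcal E(f):=\langle f,\mathcal Lf\rangle=\sum_{\{u,v\}\in E}(f(u)-f(v))^2 .$$

Let $X_\tau$ be the walk that jumps at rate one to a uniform neighbor. Then $\rho_{t,s}(v)=\Pr_s(X_t=v)$. We define

$$h_\tau(u,v)=\frac{\Pr_u(X_\tau=v)}{d_v},\qquad g_\tau(u,v)=\int_0^\infty\tau^{-1}e^{-\sigma/\tau}h_\sigma(u,v)\,d\sigma .\tag{2}$$

Both kernels are symmetric and at most $1$. We have $(I+\tau\mathcal L)g_\tau(u,\cdot)=\chi_u/d_u$, and $d_vg_\tau(u,v)$ is the personalized PageRank from $u$ with teleportation $1/(1+\tau)$.

We use the known results collected in the next two lemmas.

**Lemma 1.** *Given a node $w$, $\tau\ge1$ and $0<\xi<1$, a sparse vector $p$ with $|p(u)/d_u-g_\tau(w,u)|\le\xi$ for all $u$ can be computed*

1. *with $O(1/\xi)$ queries and in time $\tilde O(\sqrt\tau/\xi)$, with high probability [10, Theorem 1.2];*
2. *in expected time $\xi^{-1-o(1)}$ in the* exact-solve model, *in which a symmetric diagonally dominant system on a node set is solved exactly at a cost nearly linear in its volume [12, Theorem 1.2].*

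The classical push method [2] already has the query bound in part 1; see [10, Section A.1].

**Lemma 2.** *Let $M$ be a symmetric diagonally dominant matrix with positive diagonal and $N$ nonzero entries, let $y$ be a vector, and let $0<\eta<1$.*

1. *If $M$ is positive definite, then $M^{-1}y$ can be computed to relative error $\eta$ in the $M$-norm in time $N\,\mathrm{polylog}(N/\eta)$ [20].*
2. *If $H$ is a positive diagonal matrix, then $e^{-HMH}y$ can be computed to Euclidean error $\eta\|y\|_2$ in time $N\log(2+\|HMH\|_2)\,\mathrm{polylog}(N/\eta)$ [21, Theorem 3.2, with the projection there taken along an added dummy coordinate].*

The failure probabilities of these routines can be made inverse polynomial at a polylogarithmic cost in time. We choose them to sum to at most $1/10$ in each of our algorithms.

## Sampling subgraphs with small return probability

Let $\mathrm{Heavy}(w,\tau,\xi)$ be the set obtained by applying Lemma 1 with error $\xi/3$ and keeping the nodes with $p(u)/d_u>2\xi/3$. For $\xi\ge1$, let it be empty. Every node kept has $g_\tau(w,u)>\xi/3$, and $\sum_ud_ug_\tau(w,u)=1$. Hence

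$$\{u:g_\tau(w,u)>\xi\}\subseteq\mathrm{Heavy}(w,\tau,\xi),\qquad\mathrm{vol}(\mathrm{Heavy}(w,\tau,\xi))\le3/\xi .\tag{3}$$

The *load* of a computation is the sum of $1/\xi$ over its calls to Heavy. All our calls have $\tau\le2t$. Calls with total load $\Lambda$ therefore return total volume at most $3\Lambda$, and they cost $O(\Lambda)$ queries and $\tilde O(\sqrt t\,\Lambda)$ time. In the exact-solve model, they can instead be made in expected time $\Lambda^{1+o(1)}$.

PageRank can locate the large values of the heat kernel because the kernel is analytic in time, a classical tool in heat kernel estimates [22].

**Lemma 3.** *For all nodes $u,v$, all $\tau>0$ and all integers $m\ge1$,*

$$h_\tau(u,v)\le m^2\bigl(5g_\tau(u,v)+2^{-m}\bigr).$$

For $0<\gamma<1$, let $m(\gamma)=O(\log(2/\gamma))$ be the least positive integer with $m^22^{-m}\le\gamma/6$. Put $\xi(\gamma)=\gamma/(60\,m(\gamma)^2)$.

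> **Algorithm 1: Sampling around one node**
>
> **Input:** node $w$, temperature $t$, threshold $\gamma>0$
> **Output:** set $U(w,\gamma)$
>
> 1. If $\gamma\ge1$, return the empty set.
> 2. Return the union of $\mathrm{Heavy}(w,2^j,\xi(\gamma))$ over $j=0,\dots,\lceil\log_2t\rceil$.

**Lemma 4.**

1. *Algorithm 1 has load $\tilde O(1/\gamma)$, and $h_\tau(w,u)\le\gamma$ for all $u\notin U(w,\gamma)$ and $0\le\tau\le t$.*
2. *Suppose that the adjacency lists of a set $C$ with $b$ boundary edges have been read, and let $\theta>0$. With load at most $200tb/\theta$, one can enlarge $C$ to a set $S$ of volume at most $\mathrm{vol}(C)+600tb/\theta$ such that a walk from any $u\notin S$ reaches $C$ by time $t$ with probability at most $\theta$.*

Lemmas 3 and 4 are proved in Appendix A.

## Approximate heat kernel PageRank with boundary correction

Fix a sampled subgraph $S$. Let $T$ be the first time at which the walk is outside $S$, so that $T=0$ if it starts outside. The kernel

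$$h^S_\tau(u,v)=\Pr\nolimits_u(X_\tau=v,\ T>\tau)/d_v$$

is symmetric. Discarding the walks that leave $S$ loses the following mass at a node $v\in S$:

$$q_v:=\rho_{t,s}(v)-d_vh^S_t(s,v)=\Pr\nolimits_s(T\le t,\ X_t=v).$$

We compute $h_t^S(s,\cdot)$ by linear algebra and estimate only $q_v$. For $v\in S$ and $u\notin S$, let

$$a_v(u,\tau)=\sum_{w\in S,\ w\sim u}h^S_\tau(v,w),$$

and let $a_v(u,\tau)=0$ for $u\in S$. An unrestricted walk from $s$ contributes

$$Z_v=d_v\int_0^t\frac{a_v(X_\sigma,t-\sigma)}{d_{X_\sigma}}\,d\sigma .\tag{4}$$

Thus, while the walk is just outside $S$, it is credited with the rate at which it would enter $S$, stay there, and finish at $v$. One walk serves all nodes $v$.

> **Algorithm 2: Heat kernel PageRank with boundary correction**
>
> **Input:** seed $s$, temperature $t$, sampled subgraph $S$, number of walks $r\ge0$
> **Output:** estimates $\hat\rho(v)$ for $v\in S$
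>
> 1. Read the adjacency lists of $S$.
> 2. Simulate $r$ independent walks from $s$ in $G$ up to time $t$.
> 3. Return $\hat\rho(v)=d_vh_t^S(s,v)+\frac1r\sum_{i=1}^rZ_v^{(i)}$, omitting the sum if $r=0$.

For any node $x$, put $\gamma_x=\sup\{h_\tau(x,u):u\notin S,\ 0\le\tau\le t\}$, with $\sup\emptyset=0$.

**Lemma 5.** *For every $v\in S$,*

$$\mathbb E Z_v=q_v\le d_v\gamma_s,\qquad\mathbb E Z_v^2\le2d_v\gamma_v\,q_v .$$

Enlarging $S$ therefore reduces the variance through two factors, $\gamma_s$ and $\gamma_v$. The weights $a_v$ never have to be formed.

**Lemma 6.** *If the walks make $J$ jumps in total, then step 3 can be carried out to Euclidean error $\eta$ in time $(\mathrm{vol}(S)+r+J)\,\mathrm{polylog}(t(\mathrm{vol}(S)+r+J)/\eta)$, with no further queries.*

These lemmas give the following bound on the cost of approximating the heat kernel PageRank on a cluster.

**Theorem 1.** *Suppose that we are given a seed $s$ and the nodes of a set $C$ with $\mathrm{vol}(C)\le\zeta$. Let $b=|\partial(C)|$, $z=\min\{\zeta,tb\}$ and*

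$$Q_1=\min\Bigl\{\frac t{\epsilon^2},\ \ \zeta+\frac z\epsilon,\ \ \zeta+t^{1/3}\Bigl(\frac z\epsilon\Bigr)^{2/3}\Bigr\}.\tag{5}$$

*A vector $\hat\rho$ that satisfies $\sum_{v\in C}(\hat\rho(v)-\rho_{t,s}(v))^2\le\epsilon^2$ with probability at least $2/3$ can be computed at any one of the following costs:*

1. *$\tilde O(Q_1)$ queries, and $O(Q_1)$ queries if $tb\le\zeta$;*
2. *time $\tilde O(\min\{t/\epsilon^2,\ \zeta+(tz/\epsilon)^{2/3}\})$;*
3. *expected time $\tilde O(Q_1^{1+o(1)})$ in the exact-solve model.*

Lemmas 5 and 6 and Theorem 1 are proved in Appendix A. If $C$ has conductance at most $\phi$ and $t\le1/\phi$, the number of queries is $O(\zeta+t(\phi\zeta/\epsilon)^{2/3})$. If, as in [5], we know only a subgraph of volume $O(\zeta)$ that contains the cluster, we apply the theorem to that subgraph and use $z=O(\zeta)$.

To recover (1), run the algorithm $O(\log\epsilon^{-1})$ times with tolerance $\epsilon/6$. Keep an output that is within $\epsilon/3$ of more than half of the outputs. With probability at least $1-\epsilon$, its error is at most $\epsilon/2$. Subtracting $\epsilon$ from each reported value then gives (1).

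## Finding and ranking a local cluster

We now drop the assumption that a cluster is given. Call a node $v$ *significant* if $\rho_{t,s}(v)\ge d_v/\zeta$. The significant nodes form an initial segment of the ranking, with volume at most $\zeta$. A sweep encloses them in a set with a small boundary.

**Lemma 7.** *With load $O(\zeta\log^2\zeta)$ and $\tilde O(\zeta)$ further time, one can find a set $C$ that contains every significant node and satisfies*

$$\mathrm{vol}(C)=O(\zeta\log^2\zeta),\qquad|\partial(C)|=O\bigl(\zeta\log^2\zeta/\sqrt t\bigr).\tag{6}$$

A walk can leave $C$ only through its boundary. To make $\gamma_v$ small throughout $C$, it is thus enough to run Algorithm 1 at $\tilde O(\zeta/\sqrt t)$ nodes. This saving is the source of the exponent $1/6$.

**Theorem 2.** *Suppose that we are given only the seed $s$, and let*

$$Q_2=\zeta\min\{t^{1/6}\epsilon^{-2/3},\ \epsilon^{-1}\}.\tag{7}$$

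*One can compute a set $C$ and a vector $\hat\rho$ such that, with probability at least $2/3$, the set $C$ contains every significant node and satisfies (6), and*

$$|\hat\rho(v)-\rho_{t,s}(v)|\le\epsilon d_v/\zeta\qquad\text{for all }v\in C.$$

*In particular, every significant node is estimated with relative error at most $\epsilon$. This can be done at any one of the following costs:*

1. *$\tilde O(Q_2)$ queries;*
2. *time $\tilde O(\sqrt t\,\zeta\,\epsilon^{-2/3})$;*
3. *expected time $\tilde O(Q_2^{1+o(1)})$ in the exact-solve model.*

Lemma 7 and Theorem 2 are proved in Appendix B. For a node outside $C$, the theorem asserts only that it is not significant.

## Optimality of the query complexity

Every term of (5) and (7) is needed.

**Theorem 3.** *There are absolute constants $\epsilon_0>0$ and $\zeta_0$ such that the following holds for all $t\ge1$ and $\epsilon\le\epsilon_0$. Algorithms are required to succeed with probability at least $2/3$ on every graph, and queries are counted in the worst case.*

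1. *Let $\zeta\ge\zeta_0$, and let $0\le b\le\zeta$ be an integer. Suppose that an algorithm is given a set $C\ni s$ with $\mathrm{vol}(C)\le\zeta$ and $|\partial(C)|\le b$, and estimates $\rho_{t,s}$ within $\epsilon$ at every node of $C$. Then it needs $\Omega(Q_1)$ queries.*
2. *Let $\zeta\ge\zeta_0\sqrt t$. An algorithm that estimates $\rho_{t,s}$ with relative error $\epsilon$ at every significant node needs $\Omega(Q_2)$ queries. If it is deterministic, it needs $\Omega(\zeta/\epsilon)$ queries.*

Theorem 3 is proved in Appendix C. In these ranges, the query bounds of Theorems 1 and 2 are optimal up to logarithmic factors. When $tb\le\zeta$, the query bound of Theorem 1 is optimal up to a constant factor. For polylogarithmic $t$, which includes the temperatures considered in [5], the running times in part 2 of both theorems are also optimal up to logarithmic factors.

## Conclusion and discussion

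We have shown that the walks that leave a sampled subgraph provide accurate boundary values for the heat equation inside it. The resulting estimator is unbiased on every graph, up to numerical error, so no network model is needed. Balancing the volume of the subgraph against the number of walks gives nearly optimal query complexity, both for additive error on a given cluster and for relative error at the top of the ranking.

At high temperatures, our running times outside the exact-solve model exceed the query bounds by a power of $t$. The only cause is the PageRank routine in Lemma 1, and any routine with time $\xi^{-1-o(1)}\mathrm{polylog}(2\tau)$ can be substituted for it. The results of this paper are theoretical, and we have not tested the algorithms numerically.

## Appendix

### A. Proof of Theorem 1

**Proof of Lemma 3.** Let $\psi_i$ be orthonormal eigenfunctions of $\mathcal L$ with eigenvalues $\lambda_i\ge0$. Then $h_\sigma(u,v)=\sum_ie^{-\sigma\lambda_i}\psi_i(u)\psi_i(v)$, and $\sum_i|\psi_i(u)\psi_i(v)|\le(d_ud_v)^{-1/2}\le1$. Hence

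$$h_{\tau(1-x)}(u,v)=\sum_{j\ge0}c_jx^j,\qquad c_j=\sum_ie^{-\tau\lambda_i}\frac{(\tau\lambda_i)^j}{j!}\psi_i(u)\psi_i(v),\qquad\sum_j|c_j|\le1 .$$

The polynomial $p(x)=\sum_{j<m}c_jx^j$ is within $2^{-m}$ of this nonnegative function on $[-\frac12,\frac12]$. The $j$th orthonormal Legendre polynomial of that interval is bounded there by $\sqrt{2j+1}$. Expanding $p$ in these polynomials gives

$$h_\tau(u,v)=p(0)\le\sum_{j<m}(2j+1)\int_{-1/2}^{1/2}|p|\le m^2\Bigl(\int_{1/2}^{3/2}h_{\tau y}(u,v)\,dy+2^{-m}\Bigr).$$

By (2), the last integral is at most $e^{3/2}g_\tau(u,v)\le5g_\tau(u,v)$. $\square$

**Proof of Lemma 4.** *Part 1.* The bound on the load is immediate. So is the case $\gamma\ge1$, because $h_\tau\le1$.

Let $\gamma<1$, $u\notin U(w,\gamma)$ and $1\le\tau\le t$. Choose $j$ with $\tau\le2^j<2\tau$. By (2) and (3), $g_\tau(w,u)\le2g_{2^j}(w,u)\le2\xi(\gamma)$. Lemma 3 with $m=m(\gamma)$ gives $h_\tau(w,u)\le\gamma/3$.

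The function $e^\tau h_\tau(w,u)$ is a power series in $\tau$ with nonnegative coefficients. Thus for $\tau<1$ we have $h_\tau(w,u)\le e\,h_1(w,u)\le\gamma$.

*Part 2.* If $b=0$, take $S=C$. Otherwise form a simple graph $G'$ as follows. Delete $C$ and add a node $o$. For each boundary edge, join its outer endpoint to $o$ by a new path of length two. The node $o$ has degree $b$, and the nodes outside $C$ keep their degrees. A query to $G'$ costs at most one query to $G$.

A walk from $u\notin C$ behaves identically in the two graphs until it enters $C$. At that moment, the walk in $G'$ is at the middle of a new path. With probability $\frac12(1-e^{-1})e^{-1}$, its next jump is to $o$ and occurs within one unit of time, and it then stays at $o$ for one more unit. Since $t+2\le3t$,

$$b\,g'_t(o,u)=\int_0^\infty t^{-1}e^{-\sigma/t}\Pr\nolimits_u(X'_\sigma=o)\,d\sigma\ge\frac1{200t}\Pr\nolimits_u(X\text{ reaches }C\text{ by time }t),$$

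where primes refer to $G'$. By (3), it suffices to add to $C$ the original nodes that belong to $\mathrm{Heavy}(o,t,\theta/(200tb))$, computed in $G'$. $\square$

**Proof of Lemma 5.** For a walk from $v\in S$, the pair $(X_T,T)$ has density $a_v(u,\tau)$. In particular, $\int_0^\infty\sum_ua_v(u,\tau)\,d\tau\le1$. By the symmetry of $h$ and the strong Markov property at $T$, for every node $x$ and every $\tau\ge0$,

$$\mathbb E_x\int_0^\tau\frac{a_v(X_\sigma,\tau-\sigma)}{d_{X_\sigma}}\,d\sigma=\int_0^\tau\sum_{u\notin S}a_v(u,\tau-\sigma)\,h_\sigma(u,x)\,d\sigma=h_\tau(v,x)-h^S_\tau(v,x).\tag{8}$$

Take $x=s$ and $\tau=t$. The right side gives $\mathbb EZ_v=q_v$, and the middle expression gives $q_v\le d_v\gamma_s$.

Now write (4) as $Z_v=\int_0^tY_\sigma\,d\sigma$, so that

$$Z_v^2=2\int_0^tY_\sigma\int_\sigma^tY_{\sigma'}\,d\sigma'\,d\sigma .$$

If $Y_\sigma\ne0$, then $X_\sigma\notin S$. In that case, by the Markov property and (8), the inner integral has conditional expectation $d_vh_{t-\sigma}(v,X_\sigma)\le d_v\gamma_v$ given the walk up to time $\sigma$. Hence $\mathbb EZ_v^2\le2d_v\gamma_v\,\mathbb EZ_v$. $\square$

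**Proof of Lemma 6.** For $u\notin S$, let $y_\sigma(u)$ be the fraction of the walks that are at $u$ at time $\sigma$, divided by $d_u$. Let $y_\sigma$ vanish on $S$, and everywhere if $r=0$. Let $F_\sigma$ be the restriction of $Py_\sigma$ to $S$. Then $\|F_\sigma\|\le\|y_\sigma\|\le1$.

Let $\mathcal L_S$ be the principal submatrix of $\mathcal L$ on $S$. Since $(e^{-\tau\mathcal L_S}F)(v)=\sum_{w\in S}h_\tau^S(v,w)d_wF(w)$, the required output is $\hat\rho(v)=d_vf(v)$, where

$$f=e^{-t\mathcal L_S}(\chi_s/d_s)|_S+\int_0^te^{-\tau\mathcal L_S}F_{t-\tau}\,d\tau .\tag{9}$$

It suffices to compute $f$ within $\eta'=\eta/\sqrt{\mathrm{vol}(S)}$ in the norm $\|\cdot\|$.

Divide $[0,t]$ into $[0,\frac14]$ and $O(\log2t)$ intervals $[a,a']$ with $a'\le3a/2$. On each interval $\mathcal I$, interpolate $\tau\mapsto e^{-\tau\lambda}$ at $m$ equally spaced points $\tau_j$. The Lagrange polynomials $\ell_j$ satisfy $|\ell_j|\le m^m$ on $\mathcal I$.

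For $\lambda\in[0,2]$, the $m$th derivative of $e^{-\tau\lambda}$ is bounded by $2^m$ on the first interval, and by $\lambda^me^{-a\lambda}\le m!/a^m$ on $[a,a']$. The interpolation error is therefore at most $2^{-m}$ on every interval. By the spectral theorem, the integral in (9) is within $t2^{-m}$ of

$$\sum_{\mathcal I}\sum_{j=1}^me^{-\tau_j\mathcal L_S}\int_{\mathcal I}\ell_j(\tau)F_{t-\tau}\,d\tau .\tag{10}$$

Choose $m=O(\log(2t/\eta'))$ so that $t2^{-m}\le\eta'/2$.

The walks are piecewise constant, with $r+J$ pieces in all. Each integral in (10) is thus obtained by integrating a polynomial over these pieces and then making one pass over $\partial(S)$. The resulting vector has norm at most $tm^m$.

The matrix $\tau\mathcal L_S$ is conjugate, by $D^{1/2}$, to $HMH$, where $H=D^{-1/2}$ and $M=\tau(D-A)$ are restricted to $S$. We apply part 2 of Lemma 2 to each of the $O(m\log2t)$ exponentials. To make their total error at most $\eta'/2$, we need a relative accuracy whose logarithm has size $O(m\log m)$. This gives the stated time. $\square$

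**Proof of Theorem 1.** We stop the algorithm if its walks make more than ten times their expected number of jumps. This happens with probability at most $1/10$. Otherwise, $r$ walks cost $O(rt)$ queries.

The empirical distribution of $r$ endpoints has expected squared Euclidean error at most $1/r$ on all of $V$. Taking $r=\lceil10/\epsilon^2\rceil$ therefore solves the problem with $O(t/\epsilon^2)$ queries and $\tilde O(t/\epsilon^2)$ time. We use this method if $t/\epsilon^2\le\zeta$. Otherwise, we read the adjacency lists of $C$, compute $b$, and use the cheaper of this method and the following one.

For a parameter $\omega\in\{1,\sqrt t\}$, put

$$\theta=\max\{\epsilon/2,\ (\omega z\epsilon^2/t)^{1/3}\}.$$

We construct a set $S\supseteq C$ such that

$$d_v\gamma_v\le\theta\quad\text{for all }v\in C,\qquad\sum_{v\in C}q_v\le\theta .\tag{11}$$

If $tb\le\zeta$, take the set from part 2 of Lemma 4, with load $O(z/\theta)$. The first condition holds because $d_vh_\tau(v,u)=\Pr_u(X_\tau=v)$. The second follows from the strong Markov property at $T$.

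If $tb>\zeta$, take

$$S=C\cup U(s,\theta/\zeta)\cup\bigcup_{v\in C}U(v,\theta/d_v).$$

The load is $\tilde O(\zeta/\theta)=\tilde O(z/\theta)$. Part 1 of Lemma 4 gives $\gamma_v\le\theta/d_v$ and $\gamma_s\le\theta/\zeta$, and (11) follows from Lemma 5.

We now run Algorithm 2. If $\theta=\epsilon/2$, take $r=0$. The Euclidean error on $C$ is then at most $\sum_{v\in C}q_v\le\epsilon/2$. Otherwise, take $r=\lceil80\theta^2/\epsilon^2\rceil$. By Lemma 5 and (11),

$$\mathbb E\sum_{v\in C}(\hat\rho(v)-\rho_{t,s}(v))^2\le\frac{2\theta^2}r\le\frac{\epsilon^2}{40}.$$

So the error exceeds $\epsilon/2$ with probability at most $1/10$. In this case, $rt=O(t\theta^2/\epsilon^2)=O(\omega z/\theta)$. In both cases, we apply Lemma 6 with $\eta=\epsilon/2$. The total failure probability, including that of the subroutines, is at most $3/10$.

It remains to add up the costs. We have

$$\omega z/\theta=\min\{2\omega z/\epsilon,\ t^{1/3}(\omega z/\epsilon)^{2/3}\}.$$

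If $\Lambda$ denotes the load, then $\mathrm{vol}(S)\le\zeta+3\Lambda$, and the number of queries is $O(\zeta+\Lambda+rt)$. The time spent outside the calls to Heavy is $\tilde O(\zeta+\Lambda+rt)$. Thus $\omega=1$ gives parts 1 and 3. For $\omega=\sqrt t$, the calls to Heavy take time $\tilde O(\omega z/\theta)$, and the total time is $\tilde O(\zeta+(tz/\epsilon)^{2/3})$. This gives part 2. $\square$

### B. Proof of Theorem 2

**Proof of Lemma 7.** Let $\delta=\xi(1/\zeta)$, so that $1/\delta=O(\zeta\log^2\zeta)$. Write $g=g_t(s,\cdot)$. By Lemma 3 with $m=m(1/\zeta)$, every significant node $v$ has $g(v)\ge1/(6m^2\zeta)=10\delta$.

Let $U=\mathrm{Heavy}(s,t,\delta)$, which has volume at most $3/\delta$. Let $x$ vanish outside $U$ and solve $(I+t\mathcal L)x=\chi_s/d_s$ on $U$. This function is nonnegative, since it is given by (2) with $h^U$ in place of $h$. On $U$ we have $g-x=\frac t{1+t}P(g-x)$, and outside $U$ we have $0\le g-x\le\delta$. The maximum principle gives $0\le g-x\le\delta$ everywhere.

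The equation for $x$ is $Mx=\chi_s|_U$, where $M$ is the restriction of $D+t(D-A)$ to $U$. We have $M\succeq I$ and $x^\top Mx=x(s)\le1$. Part 1 of Lemma 2 therefore yields, in time $\tilde O(\zeta)$, a function $\tilde x$ supported on $U$ with $|\tilde x-x|\le\delta/\sqrt t$ everywhere. Every significant node has $\tilde x\ge8\delta$.

Let a bar denote truncation to the interval $[0,\delta]$. Truncation is nondecreasing and 1-Lipschitz, and $\bar x$ is supported on $U$. Hence

$$\mathcal E(\bar x)\le\langle\mathcal Lx,\bar x\rangle=t^{-1}\langle\chi_s/d_s-x,\ \bar x\rangle\le\delta/t .$$

At most $3/\delta$ edges meet $U$. By the Cauchy–Schwarz inequality,

$$\int_0^\delta|\partial(\{\tilde x>y\})|\,dy=\sum_{\{u,v\}\in E}|\bar{\tilde x}(u)-\bar{\tilde x}(v)|\le\sqrt{\frac3\delta\cdot\frac\delta t}+\frac3\delta\cdot\frac{2\delta}{\sqrt t}\le\frac8{\sqrt t}.$$

So for some $y\in(0,\delta)$, the set $C=\{\tilde x>y\}\subseteq U$ has at most $8/(\delta\sqrt t)$ boundary edges. It contains every significant node. A sweep over $\tilde x$ finds such a set in time $\tilde O(\zeta)$. $\square$

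**Proof of Theorem 2.** Compute $C$ by Lemma 7, and let $B$ be the set of nodes of $C$ that have a neighbor outside $C$. Then $|B|=\tilde O(\zeta/\sqrt t)$. For $\omega\in\{1,\sqrt t\}$, put

$$\kappa=\min\Bigl\{\frac2\epsilon,\ \Bigl(\frac{\sqrt t}{\omega\epsilon^2}\Bigr)^{1/3}\Bigr\}\ge1,\qquad S=C\cup U\Bigl(s,\frac1{\kappa\zeta}\Bigr)\cup\bigcup_{w\in B}U\Bigl(w,\frac1{\kappa\sqrt t}\Bigr).$$

The total load and the volume of $S$ are both $\tilde O(\kappa\zeta)$.

A walk from $v\in C$ must visit $B$ before it can be outside $S$. By the strong Markov property at its first visit to $B$, we have $\gamma_v\le\max_{w\in B}\gamma_w$, where an empty maximum is zero. Lemmas 4 and 5 now give, for all $v\in C$,

$$q_v\le\frac{d_v}{\kappa\zeta},\qquad\mathbb EZ_v^2\le\frac{2d_v^2}{\kappa^2\zeta\sqrt t}.\tag{12}$$

If $B$ is empty, then $C$ is a union of components and $q_v=0$ on $C$. If $\kappa=2/\epsilon$, then $q_v\le\epsilon d_v/(2\zeta)$ on $C$. In either case, we run Algorithm 2 with $r=0$.

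Otherwise, take

$$r=\Bigl\lceil\frac{80\,\zeta}{\kappa^2\epsilon^2\sqrt t}\Bigr\rceil .$$

By (12) and Chebyshev's inequality, the error at a given $v\in C$ exceeds $\epsilon d_v/(2\zeta)$ with probability at most $1/10$. Repeat Algorithm 2 $O(\log\zeta)$ times with the same $S$, and take the median at each node. By a Chernoff bound and a union bound, all errors on $C$ are then at most $\epsilon d_v/(2\zeta)$ with probability at least $9/10$.

In this last case, $\sqrt t=\omega\epsilon^2\kappa^3\le4\omega\kappa$. Also $\sqrt t=\tilde O(\zeta)$ by (6), because $B$ is nonempty. Therefore

$$rt\le\frac{80\,\zeta\sqrt t}{\kappa^2\epsilon^2}+t=80\,\omega\kappa\zeta+t=\tilde O(\omega\kappa\zeta).$$

In all cases, we apply Lemma 6 with $\eta=\epsilon/(2\zeta)$ and limit the total number of jumps as in Appendix A. The failure probability is at most $3/10$.

For $\omega=1$, we have $\kappa\zeta=O(Q_2)$, which gives parts 1 and 3. For $\omega=\sqrt t$, we have $\kappa=\epsilon^{-2/3}$, and the total time is $\tilde O(\sqrt t\,\kappa\zeta)$. This gives part 2. $\square$

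### C. Proof of Theorem 3

In this appendix, $c$ denotes positive absolute constants whose values may change from line to line.

**The hard graphs.** A *windmill* consists of a *hub* and $W\ge1$ *blades*. A blade is a pair of adjacent nodes of degree two, both adjacent to the hub. Let $H$ be a graph containing $k$ disjoint windmills, whose hubs $a_1,\dots,a_k$ have degrees between $2W$ and $3W$.

A vector $\beta\in\{0,1\}^{kW}$ *marks* some of the blades. The graph $G_\beta$ has two nodes $u^+,u^-$ for each node $u$ of $H$. An edge $uw$ of $H$ gives the edges $u^+w^+$ and $u^-w^-$, except that the edge inside a marked blade gives $u^+w^-$ and $u^-w^+$. Adjacency lists are ordered as in $H$. Degrees do not depend on $\beta$, and the answer to a query depends on at most one bit of $\beta$. We let the algorithm know $H$, and we reveal that bit to it with each query.

For the walk on $H$, let $L_\tau$ be the time spent in marked blades up to time $\tau$, and define

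$$p^\beta_\tau(x,y)=\mathbb E_x\bigl[e^{-L_\tau};\ X_\tau=y\bigr].$$

By the Feynman–Kac formula, $p_\tau^\beta$ is the matrix $e^{-\tau(\mathcal L+V_\beta)}$, where $V_\beta$ multiplies by the indicator of the marked blades.

From either node of a blade, the walk returns to the hub at rate $1/2$ and crosses the inner edge at rate $1/2$. Condition on its trajectory with each blade collapsed to a point. The number of crossings of marked edges is then Poisson with mean $L_t/2$, so it is even with probability $(1+e^{-L_t})/2$. Hence, for nodes $s,v$ outside the blades, the heat kernel PageRank of $G_\beta$ satisfies

$$\rho_{t,s^+}(v^+)=\tfrac12\bigl(p_t^0(s,v)+p_t^\beta(s,v)\bigr).\tag{13}$$

**Lemma 8.** *Let $s,v_1,\dots,v_k$ be nodes of $H$ outside the blades. Suppose that the following hold for each $i$.*

- *(H1) With probability at least $\mu$, the walk from $s$ reaches the set of hubs by time $t/4$, and does so first at $a_i$.*
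- *(H2) The same holds for the walk from $v_i$, with probability at least $\nu$.*
- *(H3) Some function $f_i$ equals $1$ on windmill $i$, vanishes on the other windmills, and satisfies $\|f_i\|^2\le20W$ and $\mathcal E(f_i)\le W/t$.*

*Let $0<\Delta\le\mu\nu\min_id_{v_i}/W$. There is an absolute constant $c_0>0$ with the following property. An algorithm that, for every $\beta$, estimates all the values $\rho_{t,s^+}(v_i^+)$ within*

$$c_0\Delta\min\{1,\sqrt{t/W}\}$$

*with probability at least $2/3$ needs more than $kW/4$ queries. For deterministic algorithms, the same holds with tolerance $c_0\Delta$.*

**Proof.** *Step 1: returns to a hub.* Fix $i$, and write $a=a_i$ and $f=f_i$. Let $R>0$ be an upper bound on $\langle f,(\mathcal L+V_\beta)f\rangle$, and let $\Pi$ be the spectral projection of $\mathcal L+V_\beta$ onto $[0,4R/d_a]$. Then $\|f-\Pi f\|^2\le d_a/4$. Since $\langle\chi_a,f\rangle=\|\chi_a\|^2=d_a$, it follows that $\langle\Pi\chi_a,f\rangle\ge d_a/2$. Therefore

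$$p^\beta_\tau(a,a)\ge\frac{\|\Pi\chi_a\|^2}{d_a}e^{-4\tau R/d_a}\ge\frac{d_a}{4\|f\|^2}e^{-4\tau R/d_a}\ge\frac1{40}e^{-2\tau R/W}.\tag{14}$$

If windmill $i$ has $M$ marked blades, we may take $R=W/t+4M$.

*Step 2: the effect of one mark.* Suppose that $M\le15W/t$, and let $\beta'$ mark one more blade of windmill $i$. Put $t'=\min\{t,W\}\ge1$. By (14), $p^\beta_\tau(a,a)\ge c$ for $\tau\le t$, and $p^{\beta'}_\tau(a,a)\ge c$ for $\tau\le t'$.

Let $x$ be a node of the newly marked blade. With constant probability, the first jump from $x$ goes to $a$ and occurs within time $1/8$. Hence $p_\tau^\beta(x,a)\ge c$ for $\frac18\le\tau\le t$. By the same argument and reversibility,

$$p_\tau^{\beta'}(a,x)=\frac2{d_a}\,p_\tau^{\beta'}(x,a)\ge\frac cW\qquad\text{for }\tfrac18\le\tau\le t' .$$

Let $\Gamma_\tau=p^\beta_\tau-p^{\beta'}_\tau$. This matrix is nonnegative and satisfies $d_u\Gamma_\tau(u,w)=d_w\Gamma_\tau(w,u)$. For $t/2\le\tau\le t$, Duhamel's formula gives

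$$\Gamma_\tau(a,a)\ge\int_{t'/8}^{t'/4}p^{\beta'}_\sigma(a,x)\,p^\beta_{\tau-\sigma}(x,a)\,d\sigma\ge\frac{ct'}W .$$

A walk from $s$ or $v_i$ visits no blade before it reaches a hub. We use the strong Markov property with (H1), then reversibility, and then the strong Markov property with (H2):

$$\Gamma_t(s,v_i)\ge\mu\,\frac{d_{v_i}}{d_a}\min_{3t/4\le\tau\le t}\Gamma_\tau(v_i,a)\ge\mu\nu\,\frac{d_{v_i}}{d_a}\min_{t/2\le\tau\le t}\Gamma_\tau(a,a).$$

By (13), the additional mark lowers $\rho_{t,s^+}(v_i^+)$ by at least

$$\iota:=c_1\Delta\min\{1,t/W\},\tag{15}$$

where $c_1>0$ is absolute. This holds whatever the marks in the other windmills are.

*Step 3: randomized algorithms.* Let $\eta$ be the tolerance in the statement. We fix a large absolute constant $K_0$, and then take $c_0$ sufficiently small.

Suppose first that $W\le K_0t$. Then $\eta<\iota/2$, so no output is correct both for $\beta=0$ and for a vector with a single mark. The runs on these two inputs agree until the marked bit is read. On input $\beta=0$, the algorithm must therefore read each bit with probability at least $1/3$. This requires at least $kW/3$ queries.

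Suppose now that $W>K_0t$. Mark each blade independently with probability $1/(2t)$. By averaging, it suffices to show that a deterministic algorithm making at most $kW/4$ queries succeeds with probability less than $2/3$.

By Markov's inequality, the algorithm sees at most $5kW/t$ marks with probability at least $9/10$. Condition on such a transcript. At least $k/2$ windmills have at least $W/2$ unread bits. One of them, say windmill $i$, has at most $10W/t$ marks among its read bits. Condition also on all the bits of the other windmills.

The number $N$ of marks among the unread bits of windmill $i$ is binomial, with mean at most $W/(2t)$ and variance at least $W/(8t)$. Thus $N\le5W/t$ with probability at least $9/10$, and each value of $N$ has probability $O(\sqrt{t/W})$.

By the symmetry of the blades, $\rho_{t,s^+}(v_i^+)$ is now a function of $N$. By (15), the output is correct for at most $1+2\eta/\iota$ values of $N$ in $[0,5W/t]$. These values have total probability

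$$O\bigl(\sqrt{t/W}\,(1+2\eta/\iota)\bigr)=O\bigl(K_0^{-1/2}+c_0/c_1\bigr),$$

which is at most $2/5$ for our choice of constants. The success probability is then at most $\frac1{10}+\frac1{10}+\frac25<\frac23$.

*Step 4: deterministic algorithms.* Run the algorithm on $\beta=0$. If it makes at most $kW/4$ queries, some windmill has at least $W/2$ unread bits. Marking $\lceil W/(2t)\rceil$ of them leaves the output unchanged. By (15), it lowers one of the required values by at least $c_1\Delta/2$, which exceeds $2c_0\Delta$ for small $c_0$. $\square$

**Proof of Theorem 3, part 1.** First, let $H$ be a single windmill, with $s=v_1=a_1$ and

$$W=\lfloor\min\{\zeta/12,\ c_0^2t/\epsilon^2\}\rfloor .$$

Let $C$ be all of $G_\beta$, which has volume $12W\le\zeta$ and no boundary. A separate component of any size may be added to the graph. Lemma 8 applies with $f_1=1$ and $\Delta=1$. For $\epsilon\le c_0$, it gives the lower bound $\Omega(\min\{\zeta,t/\epsilon^2\})$.

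Put $Y=\min\{z/\epsilon,\ t^{1/3}(z/\epsilon)^{2/3}\}$, so that $Q_1=\min\{t/\epsilon^2,\zeta+Y\}$. The bound just proved is $\Omega(Q_1)$ when $Y=O(\zeta)$. It remains to prove the bound $\Omega(Y)$ when $Y$ exceeds a large constant times $\zeta$. In particular, $b\ge1$.

Take a star with center $v_1$ and $n=\lfloor\zeta/3\rfloor$ leaves. Join $b'=\min\{b,n\}$ of the leaves to the hub of a windmill with $W\ge z$ blades, and let $s$ be one of these leaves. Let $C$ be the positive copy of the star in $G_\beta$. Its volume is at most $\zeta$, and it has $b'\le b$ boundary edges. The hub has degree at most $3W$, because $b'\le z\le W$.

The first jump from $s$ gives (H1) with $\mu=c$. Until the walk from $v_1$ reaches the hub, each successive pair of jumps ends at the hub with probability $b'/(2n)$, and otherwise ends at $v_1$. Independently of these choices, at least $2\lceil t/16\rceil$ jumps occur by time $t/4$ with probability at least $c$. Thus (H2) holds with $\nu=c\min\{1,tb'/n\}$. For (H3), take $f_1=1$ if $z=\zeta$, and take the indicator of the windmill if $z=tb$.

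Lemma 8 therefore applies with $\Delta=cz/W$. Take $W=\lfloor c'Y\rfloor$ for a sufficiently small absolute constant $c'$. Then the tolerance in the lemma is at least $\epsilon$, and $W\ge\zeta\ge z$ by our assumption on $Y$. Hence $\Omega(Y)$ queries are needed. $\square$

**Proof of Theorem 3, part 2.** Let $\ell=\lceil\sqrt t\rceil$ and $W\ge\ell$. Join $s$ to the hubs of $k$ windmills by internally disjoint paths of length $3\ell$. By symmetry, each path without $s$ carries mass at most $1/k$ under $p^0_t(s,\cdot)$. So there is an integer $x\in[\ell,2\ell]$ such that the nodes $v_i$ at distance $x$ from $s$ satisfy $p_t^0(s,v_i)\le1/(k\ell)$.

Until the walk from $s$ reaches a hub, its distance from $s$ is distributed as the absolute value of a rate-one walk on $\mathbb Z$. For the walk on $\mathbb Z$, each of the following events has probability at least $c$:

- starting from $0$, it reaches $\pm3\ell$ by time $t/4$;
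- starting from any point of $[\ell,2\ell]$, it first leaves $(0,3\ell)$ at a prescribed end, by time $t/4$.

For large $t$, these bounds follow from the invariance principle. For bounded $t\ge1$, they follow by prescribing a bounded number of jumps. Thus (H1) holds with $\mu=c/k$, and (H2) holds with $\nu=c$.

For (H3), let $f_i$ increase linearly from $0$ to $1$ along path $i$, equal $1$ on windmill $i$, and vanish elsewhere. Then $\|f_i\|^2\le6W+6\ell\le20W$ and $\mathcal E(f_i)=1/(3\ell)\le W/t$. So Lemma 8 applies with $\Delta=c/(kW)$.

We next choose $k$ so that the nodes $v_i^+$ are significant. Let $\tilde p_\tau$ be the symmetric kernel of the walk on $\mathbb Z$ killed at $\pm3\ell$. The principal eigenfunction $y\mapsto\cos(\pi y/(6\ell))$ has squared Euclidean norm $3\ell$, and its eigenvalue is $1-\cos(\pi/(6\ell))\le1/t$. Hence $\tilde p_\tau(0,0)\ge1/(3e\ell)$ for $\tau\le t$. By the second event above and the strong Markov property, $\tilde p_t(0,x)=\tilde p_t(x,0)\ge c/\ell$. Thus $p_t^0(s,v_i)\ge c/(k\ell)$. By (13), there is an absolute constant $c_2>0$ such that, for every $\beta$,

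$$\frac{c_2}{k\ell}\le\rho_{t,s^+}(v_i^+)\le\frac1{k\ell}.$$

Take $k=\lfloor c_2\zeta/(2\ell)\rfloor$, which is positive because $\zeta\ge\zeta_0\sqrt t$. The nodes $v_i^+$ have degree two, so they are significant. Relative error $\epsilon$ at these nodes implies absolute error at most $\epsilon/(k\ell)$.

Finally, take

$$W=\bigl\lfloor c'\ell\min\{\epsilon^{-1},\ t^{1/6}\epsilon^{-2/3}\}\bigr\rfloor$$

for a sufficiently small absolute constant $c'$. Since $\sqrt t\le\ell\le2\sqrt t$, we have $\epsilon/(k\ell)\le c_0\Delta\min\{1,\sqrt{t/W}\}$. Also $W\ge\ell$ if $\epsilon_0$ is small enough. Lemma 8 gives the lower bound $kW/4=\Omega(Q_2)$.

For deterministic algorithms, take $W=\lfloor c'\ell/\epsilon\rfloor$ instead. Then $\epsilon/(k\ell)\le c_0\Delta$, and the lower bound is $kW/4=\Omega(\zeta/\epsilon)$. $\square$
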